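# Tighter majorants can be tower-exponentially slower: worst-case complexity of variable Bregman majorization–minimization for Poisson imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration complexity of the variable Bregman majorization–minimization algorithm of Adly, Chazottes, Chouzenoux, Pesquet and Sureau on the convex Poisson likelihood with $N$ pixels and $M$ measurements. The system matrix has unit column sums, the initial image is uniform, and the accuracy $\epsilon$ is relative to the total count. Three of their majorants form a chain for the tightness order. The tightest and the loosest both have complexity polynomial in $N$ and $1/\epsilon$. We prove that the intermediate one needs, in the worst case, a tower of exponentials of height $\lfloor (M-4)/3\rfloor$, provided that $M\ge7$, $N\ge M^{10}$ is large enough, and $\epsilon\le(10M)^{-3}$. We also prove that a tower of height $M+2$ always suffices. The hard instances have very small backgrounds and very large counts. A superpolynomial lower bound persists when the total count is at most $N^3$.

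## 1 Introduction and related work

Majorization–minimization (MM) methods for Poisson imaging go back to the ML-EM algorithm [13]. Their design is guided by the principle that a tighter surrogate gives a faster method, which is supported by the local analysis near a nondegenerate minimizer [7], [15, Section 8].

Adly et al. [1] recently gathered many such surrogates in a variable Bregman framework. They proved convergence of the iterates and compared the majorants through an order relation. In particular, their log-shift majorants satisfy

$$\textbf{Maj-4}\ \preceq\ \textbf{Maj-1}\ \preceq\ \textbf{Maj-2}.$$

Here Maj-4 yields a shifted EM iteration, and Maj-2 is a constant metric that yields the Bregman proximal gradient (BPG) method. In the experiments of [1], the three speeds follow this order. The rates proved there are asymptotic, with constants that depend on the instance.

Both ends of the chain belong to families with data-independent guarantees. Rates of order $1/k$ are known for EM [4, 16], for its extension to convex penalties [11], and for BPG [2, 9]. One may therefore expect that the convergence theorem of [1] can be upgraded to a polynomial complexity bound for Maj-1, at least on convex problems. We show that no elementary function of $M$, $N$ and $1/\epsilon$ is such a bound.

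Our contributions, all for unit column sums and the uniform initial image, are the following.

- For every $J\ge1$ and every large enough $N\ge J^{10}$, we build an unpenalized problem with $3J+4$ measurements on which Maj-1 needs a tower of $J$ exponentials to reach relative accuracy $(30J)^{-3}$. With total count at most $N^3$, it can still need $N^J$ iterations. The same holds for its unshifted variant Maj-5 (Theorem 4.1).
- We prove that a tower of height $M+2$ suffices for both majorants on every unpenalized instance (Theorem 5.1). The height in the lower bound is thus optimal up to a constant factor.
- We extend the lower bounds to the penalized scheme of [1], for a small enough penalty (Corollary 6.1).

Related analyses of variable Bregman metrics [10, 12] establish convergence, and linear rates for a constant kernel are obtained in [3] under restricted relative strong convexity. The oracle lower bound for Bregman methods in [5] is of order $1/k$. Chains of increasingly long plateaus have been used to prove exponential lower bounds for gradient descent [6], and bounds doubly exponential in the horizon for softmax policy gradient [8]. We borrow this general plan. Those objectives are nonconvex, whereas here the objective is convex and the plateaus are created by the variation of the metric. Our upper bound uses a pigeonhole argument over widely separated scales, a device familiar from regularity lemmas [14]. To our knowledge, no superpolynomial lower bound was previously known for these algorithms.

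Section 2 fixes the notation, and Section 3 describes the problem and the algorithms. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats the penalized model.

## 2 Preliminaries

**Notation:** We write $\mathbf 1$ for the vector of ones and $[s]_+=\max\{s,0\}$. Towers are defined by $\mathrm{Tow}_0(s)=s$ and $\mathrm{Tow}_{j+1}(s)=2^{\mathrm{Tow}_j(s)}$.

Let $\phi(r)=r-1-\ln r$. For $a,c>0$ and $s\ge-1/2$, we use the standard inequalities

$$a\,\phi(c/a)\ge\frac{(a-c)^2}{2\max\{a,c\}},\qquad \phi(1+s)\le s^2,\qquad \frac{(a-c)^2}{ac}\ge\ln^2\frac ac.\tag{2.1}$$

**Definition 2.1 (Bregman majorants and their order)** [1]. Let $D_h(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle$. A Legendre function $h_z$ generates a tangent majorant of $F$ at $z$ if

$$F(x)\le Q(x,z):=F(z)+\langle\nabla F(z),x-z\rangle+D_{h_z}(x,z)$$

on the domain considered. The relation $h\preceq h'$ means that $D_h\le D_{h'}$.

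## 3 Mathematical model

### 3.1 Problem formulation

Let $H_m$ be the $m$-th row of $H$ and let $\lambda_m(x)=H_mx+b_m$. We consider

$$\operatorname*{minimize}_{x\in[0,+\infty)^N}\ F(x)=\sum_{n=1}^Nx_n-\sum_{m=1}^My_m\ln\lambda_m(x).\tag{3.1}$$

**Assumption 3.1.**

(a) $H\in[0,+\infty)^{M\times N}$ has no zero row, and each of its columns sums to one.

(b) $y\in\mathbb N^M$, $H^\top y>0$, and $b\in(0,+\infty)^M$.

Then $F$ is the Poisson data fidelity term of [1]. We set

$$Y=\sum_my_m,\qquad \zeta_m=\frac1{\sum_nH_{m,n}},\qquad\rho=\min_m\zeta_mb_m,\qquad R_n(x)=\sum_m\frac{y_mH_{m,n}}{\lambda_m(x)},$$

so that $\nabla F=\mathbf 1-R$. Fix a minimizer $x^*$. The optimality conditions give $R(x^*)\le\mathbf 1$ and $\sum_nx_n^*=\sum_nx_n^*R_n(x^*)\le Y$.

### 3.2 The algorithms

By [1, Section 5.2], the function $h_z(x)=-\sum_na_n(z)\ln(x_n+\mu)$ generates a tangent majorant of $F$ in each of the following cases.

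| Weight $a_n(z)$ | $\mu=\rho$ | $\mu=0$ |
|---|---|---|
| $(z_n+\mu)R_n(z)$ | Maj-4 | Maj-6 (ML-EM) |
| $\sum_m y_mH_{m,n}(z_n+\zeta_mb_m)/\lambda_m(z)$ | Maj-1 | Maj-5 |
| $\sum_{m:\,H_{m,n}\neq0}y_m$ | Maj-2 | |

The weights increase from top to bottom, which gives the order relations, and they never exceed $Y$. The algorithm is

$$x^0=\frac YN\mathbf 1,\qquad x^{k+1}=\operatorname*{argmin}_{x\ge0}Q(x,x^k).\tag{3.2}$$

When $\mu=0$, the iterates stay positive. We write $\Delta_k=F(x^k)-F(x^*)$ and $\delta_k=F(x^k)-F(x^{k+1})\ge0$.

**Definition 3.1 (Worst-case complexity).** For $\epsilon\in(0,1]$, $\mathcal K_j(M,N,\epsilon)$ is the supremum of the first index $k$ at which (3.2) with Maj-$j$ satisfies $\Delta_k\le\epsilon Y$. The supremum is over all data with $N$ pixels and at most $M$ rows that satisfy Assumption 3.1.

For Maj-1 and Maj-5, we put $u=x+\mu\mathbf 1$ and decompose the weight as

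$$a_n=u_nR_n+B_n,\qquad B_n(x)=\sum_m\frac{y_mH_{m,n}(\zeta_mb_m-\mu)}{\lambda_m(x)}\ge0,\qquad\omega_n=\frac{u_n}{u_n+B_n}.$$

Quantities without an iteration index are evaluated at $x^k$, and a superscript $+$ refers to $x^{k+1}$.

**Proposition 3.1 (Damped EM form).** *For Maj-1 and Maj-5, the following hold.*

*(i) $u_n^+=\max\{\mu,\ u_n(1+\omega_n(R_n-1))\}$. In particular, $u_n^+$ lies between $u_n$ and $u_nR_n$.*

*(ii) $1/u_n^+-1/u_n\le(1-R_n)/a_n$, with equality if $\mu=0$ or $R_n\ge1$.*

*(iii) $\delta_k\ge\sum_n\delta_{k,n}$, where*

$$\delta_{k,n}=-\min_{\xi\ge-x_n}\big\{(1-R_n)\xi+a_n\phi(1+\xi/u_n)\big\}\ge0.$$

*If $\mu=0$ or $R_n\ge1$, then*

$$\delta_{k,n}\ge\frac{u_n^2(1-R_n)^2}{2(u_n\max\{1,R_n\}+B_n)}.$$

*(iv) $x^k\in[0,Y]^N$ for every $k$, and $\sum_k\delta_k\le Y(1+\ln N)$.*

*Proof.* The expression in braces is the $n$-th term of $Q(\cdot,x^k)-F(x^k)$. With $r=1+\xi/u_n$, it equals $(u_n+B_n)(r-1)-a_n\ln r$. Its unconstrained minimizer is $r=a_n/(u_n+B_n)$, with value $-a_n\phi((u_n+B_n)/a_n)$. This minimizer is feasible if $\mu=0$ or $R_n\ge1$. Together with (2.1), this proves (i)–(iii).

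Since $u_nR_n\le a_n\le Y$, (i) gives $x^k\in[0,Y]^N$ by induction. Hence $\lambda_m(x^k)\le N\lambda_m(x^0)$, and $F(x^0)-F(x^k)\le Y+Y\ln N$. ∎

**Remark 3.1 (Invariances).** With $F$ defined by (3.1), Proposition 3.1 requires neither integer counts nor unit column sums. It also holds with some zero backgrounds when $\mu=0$, by passing to the limit in the majorization inequality. Multiplying a pair $(H_m,b_m)$ by a positive constant shifts $F$ by a constant and leaves the iterates unchanged. Multiplying $(y,b)$ by a positive constant multiplies $x^k$, $Y$ and $\Delta_k$ by that constant.

### 3.3 Relation with existing algorithms

The EM and BPG members of the family are covered by known arguments, which we adapt in Appendix A.

**Proposition 3.2 (The two ends of the chain).**

$$\mathcal K_4,\ \mathcal K_6\le\Big\lceil\frac{1+\ln N}\epsilon\Big\rceil,\qquad\mathcal K_2\le\Big\lceil\frac{2N}\epsilon\ln\frac6\epsilon\Big\rceil.$$

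Maj-1 mixes the two behaviors. When $B_n\ll u_n$, a pixel moves geometrically, as in EM. When $B_n\gg u_n$, its reciprocal moves additively, as in BPG. We will let a pixel decay in the first regime and force it to recover in the second.

## 4 Lower complexity bound

Throughout this section, $J\ge1$ and $N\ge\max\{N_0,J^{10}\}$, where $N_0$ is a large absolute constant. We set

$$\kappa=\frac1{300J^2}\ \ge\ \frac{N^{-1/5}}{300},\qquad T_0=\lceil N^{4/5}\rceil.$$

For $0\le i<J$, we choose successively an integer $\gamma_i$ and define $T_{i+1}$ and $\beta_i$ by

$$1\le\gamma_i\le4^{\sqrt{T_i}},\qquad T_{i+1}=\gamma_iT_i,\qquad\beta_i=\frac1{N\gamma_i}.\tag{4.1}$$

### 4.1 A chain of cells

For $0\le i\le J$, let

$$d_i=7\kappa(2J-i),\qquad p_i=\tfrac12+d_i,\qquad\alpha_i=\frac{1+\kappa}{p_i},\qquad\bar v_i=4\sum_{j=i}^Jd_j.$$

Then $p_i\le0.55$, $p_{i+1}=p_i-7\kappa$, $\alpha_i\in[1,2]$ and $\bar v_0\le1/2$. Put $p_*=(1+\bar v_0)/2$.

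The image contains $J+1$ *gate* pixels $v_0,\dots,v_J$ and $J$ *switch* pixels $t_0,\dots,t_{J-1}$. The other pixels are split as evenly as possible into $J+1$ groups, whose sums are denoted by $w_0,\dots,w_J$. With the convention $t_J=v_{J+1}=0$, the measurements are as follows.

| Row | Intensity $\lambda$ | Count $y$ |
|---|---|---|
| $A_i$, $0\le i\le J$ | $w_i+v_i+\alpha_it_i$ | $p_i$ |
| $C_i$, $0\le i\le J$ | $w_i+v_{i+1}$ | $1-p_i$ |
| $S_i$, $0\le i<J$ | $v_{i+1}+t_i+2\beta_i$ | $\kappa\beta_i$ |
| $E$ | $v_0+1$ | $p_*$ |

We first analyze (3.1)–(3.2) for these data with $\mu=0$, as Remark 3.1 allows. Assumption 3.1 is restored in the proof of Theorem 4.1.

The mechanism is the following. While $v_i$ is small, $t_i$ stays away from zero and $v_{i+1}$ decays quickly. For $v_{i+1}$ to grow for long, $t_i$ must become small. This greatly increases the damping of $v_{i+1}$.

Let $P_i=p_i/\lambda_{A_i}$, $P_i'=(1-p_i)/\lambda_{C_i}$ and $r_i=\kappa\beta_i/\lambda_{S_i}\le\kappa/2$. Then

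$$R_{w_i}=P_i+P_i',\qquad R_{t_i}=\alpha_iP_i+r_i,\qquad R_{v_{i+1}}=P_i'+P_{i+1}+r_i,\tag{4.2}$$

$$B_{t_i}=B_{v_{i+1}}=\frac{\kappa\beta_i^2}{\lambda_{S_i}}\le\beta_i.\tag{4.3}$$

The pixels of group $i$ share the value $R_{w_i}$ and have $B=0$. Therefore $w_i^+=w_iR_{w_i}\le1$. Since $t_iR_{t_i}\le p_i+\kappa\beta_i\le1$, we also have $t_i^k\le1$ for every $k$.

The total count satisfies $J+1\le Y\le J+2\le3J$. Every pixel starts at $\sigma=Y/N\in[2/N,\kappa/4]$. Each group has between $N/(J+1)-3$ and $N/(J+1)$ pixels, so $1-3\sigma\le w_i^0\le3/2$.

### 4.2 Cells at rest

Let $\tau_i\in\mathbb N\cup\{+\infty\}$ be the first index $k$ such that $v_i^k>\kappa/4$.

**Lemma 4.1 (Invariant region).** *Let $0\le i\le J$ and $k\le\tau_i$. For $i\le j\le J$,*

$$w_j^k\ge1-3\kappa,\qquad\alpha_jt_j^k\le5\kappa,\qquad v_{j+1}^k\le\kappa/4,\tag{4.4}$$

*and $R_{v_{j+1}}(x^k)\le1-3\kappa$ if $j<J$. If $i\ge1$, then also $w_{i-1}^k\ge1/3$. In particular, $\tau_0\le\dots\le\tau_J$.*

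*Proof.* Whenever (4.4) holds for all $j\ge i$, (4.2) gives

$$R_{v_{j+1}}\le\frac{1-7\kappa}{1-3\kappa}+\frac\kappa2\le1-3\kappa.$$

The other claims hold at $k=0$. Assume them at some $k<\tau_i$. Then $v_j\le\kappa/4$ for all $j\ge i$, and the last display shows that $v_{j+1}^+\le v_{j+1}$.

By Jensen's inequality,

$$R_{w_j}\ge\frac1{p_j\lambda_{A_j}+(1-p_j)\lambda_{C_j}}\ge\frac1{w_j+0.55\cdot5\kappa+\kappa/4}=\frac1{w_j+3\kappa}.$$

Hence $w_j^+\ge1-3\kappa$.

For $j<J$ and $s=\alpha_jt_j$, we have

$$sR_{t_j}\le s\Big(\frac{1+\kappa}{1-3\kappa+s}+\frac\kappa2\Big).$$

The right-hand side increases with $s$ and is at most $5\kappa$ at $s=5\kappa$. Proposition 3.1(i) then gives $\alpha_jt_j^+\le5\kappa$.

Finally, $w_{i-1}^+\ge0.45\,w_{i-1}/(w_{i-1}+\kappa/4)\ge1/3$. ∎

### 4.3 Fast decay and slow recovery

In the next two lemmas, we fix $i<J$ and write $v=v_{i+1}$, $t=t_i$, $w=w_i$, $\beta=\beta_i$ and $T=T_i$. The smallness of the gate is measured by

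$$\Psi^k=\kappa\beta^2/v^k.$$

By Proposition 3.1(ii) and (4.3),

$$\Psi^+-\Psi=\frac{1-R_v}{R_v/\Psi+1/\lambda_{S_i}}.\tag{4.5}$$

**Lemma 4.2 (Fast decay).** *If $\tau_i>T$, then $\Psi^T\ge\kappa^2T/32$.*

*Proof.* We first bound the switch from below. For $k\le T$, Lemma 4.1 gives $\lambda_{A_i}\le2$. Hence $R_t\ge1/2$ and $t^+\ge t/2$. In particular, $t^1\ge1/N$.

Let $1\le k\le T$ and suppose that $t\ge1/N$, so that $\omega_t\ge1/2$ by (4.3). There are two cases.

- If $\alpha_it\le\kappa/4$, then $\lambda_{A_i}\le1+\kappa/2$. Thus $R_t\ge1+\kappa/3$ and $t^+\ge(1+\kappa/6)t$.
- If $\alpha_it>\kappa/4$, then $t^+\ge t/2\ge\kappa/16\ge1/N$.

By induction, $t^k\ge\min\{\kappa/16,\ (1+\kappa/6)^{k-1}/N\}$ for $1\le k\le T$. Since $\kappa T\ge N^{3/5}/300$, we get $t^k\ge\kappa/16$ for $T/4\le k\le T$.

For these indices, (4.5) and $R_v\le1-3\kappa$ yield

$$\Psi^+-\Psi\ge\kappa\min\{\Psi,\kappa/16\}.$$

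As $\Psi\ge\kappa\beta^2$, the level $\kappa/16$ is reached within $\lceil4\kappa^{-1}\ln(1/\beta)\rceil$ further iterations. This number is at most $T/5$, because $\kappa^{-1}\le300T^{1/4}$ and, by (4.1), $\ln(1/\beta)\le\frac54\ln T+\sqrt T\ln4$. At least $T/2$ iterations remain before time $T$, and each adds at least $\kappa^2/16$ to $\Psi$. ∎

**Lemma 4.3 (Slow recovery).** *If $k\le\tau_{i+1}$ and $\Psi^k\ge1$, then*

$$\Psi^{k+1}\ge\Psi^k-8\beta-5\delta_k/\kappa.$$

*Proof.* Lemma 4.1, applied with index $i+1$, gives $w\ge1/3$ and

$$P_{i+1}\le\frac{p_{i+1}}{1-3\kappa}\le p_i-5\kappa.$$

It follows that $R_w\le3$ and $R_v\le3$. Set

$$e=[R_v-1]_+\le2,\qquad g=|1-R_w|,\qquad g'=[1-R_t]_+.$$

From (4.2),

$$P_i=\frac{R_t-r_i}{\alpha_i}\ge p_i\,\frac{1-\kappa/2}{1+\kappa}-g'\ge p_i-\kappa-g'.$$

Consequently,

$$R_v=R_w-P_i+P_{i+1}+r_i\le1+(g-\kappa)+(g'-\kappa).$$

Since $s-\kappa\le s^2/(4\kappa)$ for every real $s$, we obtain

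$$e\le\frac{g^2+g'^2}{4\kappa}.\tag{4.6}$$

We now apply Proposition 3.1(iii) to the pixels of group $i$ and to $t$. Using $\omega_tt\le1$, we get

$$\delta_k\ge\frac{g^2}{18}+\frac{\omega_tt\,g'^2}2\ge\frac{\omega_tt\,(g^2+g'^2)}{18}.\tag{4.7}$$

Finally, $\Psi\ge1$ implies $v\le\beta$, and $t-\omega_tt\le B_t\le\beta$. Thus $\lambda_{S_i}\le4\beta+\omega_tt$. Combining (4.5)–(4.7),

$$\Psi-\Psi^+\le e\,\lambda_{S_i}\le8\beta+\frac{18\,\delta_k}{4\kappa}.\qquad∎$$

**Proposition 4.1 (Growth of the waiting times).** *For $0\le i\le J$, we have $\tau_i>T_i$.*

*Proof.* For $k<\tau_0$, Lemma 4.1 gives $R_{v_0}=P_0+p_*/(1+v_0)\le2$, while $B_{v_0}=p_*/(1+v_0)\ge1/3$. By Proposition 3.1(ii), for $k\le\min\{\tau_0,T_0\}$,

$$\frac1{v_0^k}\ge\frac N{3J}-3T_0\ge\frac4\kappa.$$

Hence $\tau_0>T_0$.

Suppose that $\tau_i>T_i$ for some $i<J$, so that $\tau_{i+1}>T_i$ as well. We show by induction on $k\in[T_i,T_{i+1}]$ that $\Psi^k\ge1$ and $k<\tau_{i+1}$. If this holds at all earlier indices of the interval, then Lemmas 4.2 and 4.3 and Proposition 3.1(iv) give

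$$\Psi^k\ge\frac{\kappa^2T_i}{32}-8\beta_iT_{i+1}-\frac{15J(1+\ln N)}\kappa.$$

Here $8\beta_iT_{i+1}=8T_i/N\le\kappa^2T_i/64$. Moreover, $\kappa^2T_i\ge N^{2/5}/300^2$, whereas $J/\kappa\le300N^{3/10}$. Therefore $\Psi^k\ge1$ for $N_0$ large enough. This implies $v_{i+1}^k\le\kappa\beta_i^2\le\kappa/4$, which completes the induction. ∎

### 4.4 Main lower bound

Let $\bar x\ge0$ be an image with $t_i=0$, $v_i=\bar v_i$ and $w_i=2p_i-\bar v_i$ for all $i$.

**Lemma 4.4 (Remaining gap).** *For $k\le T_J$, we have $F(x^k)-F(\bar x)\ge2(30J)^{-3}Y$.*

*Proof.* Call $A_i$, $C_i$ and $E$ the main rows. Each of them satisfies $\lambda_m(\bar x)=2y_m$. Since $\alpha_i\le2$, their intensities at $x$ sum to at most $2\sum_nx_n+1$, with equality at $\bar x$. Hence, for $x=x^k$,

$$F(x)-F(\bar x)\ge\sum_{m\text{ main}}y_m\,\phi\Big(\frac{\lambda_m(x)}{2y_m}\Big)-\sum_{i<J}\kappa\beta_i\ln\frac{\lambda_{S_i}(x)}{\lambda_{S_i}(\bar x)}.$$

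The counts of $A_J$ and $C_J$ differ by $2d_J$. By Proposition 4.1, their intensities differ by $v_J\le\kappa/4$. One of these two rows therefore has $|\lambda_m/2-y_m|\ge0.9d_J$. By (2.1) and the monotonicity of $\phi$ on each side of $1$, its term is at least $(0.9d_J)^2/1.2\ge\frac23d_J^2$.

Next, $\lambda_{S_i}(x)\le5J$ and $\lambda_{S_i}(\bar x)\ge4d_J$, where $d_J=7/(300J)$. The second sum is thus at most

$$\frac{J\kappa\ln(54J^2)}N\le\frac1N\le\frac{d_J^2}6.$$

The difference is at least $d_J^2/2$, which exceeds $2(30J)^{-3}\cdot3J$. ∎

**Theorem 4.1 (Lower bound).** *There is an absolute constant $N_0$ with the following property. Let $J\ge1$ and $N\ge\max\{N_0,J^{10}\}$. In each of the two cases below, there exist data satisfying Assumption 3.1, with $N$ pixels and $3J+4$ rows, on which (3.2) with Maj-1 or Maj-5 satisfies*

$$\Delta_k>(30J)^{-3}\,Y\qquad\text{for every }k\le T.$$

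*(i) $T=\mathrm{Tow}_J(N^{1/3})$.*

*(ii) $T=N^J$, and in addition $Y\le N^3$.*

*Proof.* We modify the data of Section 4.1 in three steps.

1. Replace every zero background by some $\eta>0$.
2. Multiply all intensities by a constant small enough that every column sum is below one. Append a row with count zero and background one that completes the column sums to one.
3. Multiply $y$ and $b$ by $\Lambda=\kappa^{-1}N\operatorname{lcm}(\gamma_0,\dots,\gamma_{J-1})$.

The counts of the main rows were integer multiples of $\kappa$, so all counts are now integers. Assumption 3.1 holds, and there are $3J+4$ rows.

As $\eta\to0$, we have $\rho\to0$. The update in Proposition 3.1(i) is jointly continuous in the positive image, the backgrounds and $\mu$. By Remark 3.1, the finitely many vectors $x^k/\Lambda$, $k\le T_J$, therefore tend to the iterates analyzed above, for both choices of $\mu$. The differences $(F(x^k)-F(\Lambda\bar x))/\Lambda$ also converge, because all limiting intensities are positive. For small $\eta$, Lemma 4.4 gives the claimed inequality up to $k=T_J$.

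For (i), let $s_i=\mathrm{Tow}_i(\lceil N^{1/3}\rceil)$ and $\gamma_i=4^{s_i}$. We have $T_0\ge s_0^2$ and $T_{i+1}\ge4^{s_i}=s_{i+1}^2$. Thus (4.1) holds and $T_J\ge s_J$.

For (ii), let $\gamma_i=N$. Then $T_J\ge N^J$, and the total count is at most $3J\Lambda=900J^3N^2\le N^3$. ∎

## 5 Upper complexity bound

We now consider Maj-1 or Maj-5 on arbitrary data satisfying Assumption 3.1. Using Remark 3.1, we scale the data so that $Y=1$. We discard the rows with zero count, keeping $\mu$ unchanged, and scale each remaining row so that its largest entry is one. Then $x^k$ and $x^*$ belong to $[0,1]^N$, $a_n\le1$, and $\mu\le\zeta_mb_m$.

### 5.1 Two a priori estimates

**Lemma 5.1 (Intensities stay away from zero).** *For all $m$ and $k$, we have $\lambda_m(x^k)\ge(y_m/(4N))^N$.*

*Proof.* If $\mu>1$, then $\lambda_m\ge b_m>1$. Suppose that $\mu\le1$, so that $u_n\le2$, and let $c=y_m/(4N)$.

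At most $N-1$ entries of $H_m$ are below one. Hence one of the intervals $[c^{j+1},c^j)$, $0\le j<N$, contains no entry. For this $j$, set

$$I=\{n:H_{m,n}\ge c^j\},\qquad r=\frac{y_mc^j}2,\qquad s^k=\sum_{n\in I}H_{m,n}u_n^k+\Big(b_m-\frac\mu{\zeta_m}\Big).$$

Then $s^k\le\lambda_m(x^k)\le s^k+2Nc^{j+1}=s^k+r$. Thus $R_n(x^k)\ge2r/(s^k+r)$ for every $n\in I$, and Proposition 3.1(i) gives

$$s^{k+1}\ge s^k\min\Big\{1,\frac{2r}{s^k+r}\Big\}\ge\min\{s^k,r\}.$$

The result follows from $s^0\ge1/N\ge c^N$ and $r\ge c^N$. ∎

For $\eta\in(0,1/2]$, we call an index $k$ *$\eta$-calm* if $\delta_k<\eta^4/4$.

**Lemma 5.2 (Calm iterations).** *If $k$ is $\eta$-calm, then every $n$ satisfies $x_n^k<\eta$ or $|1-R_n(x^k)|<\eta$. Moreover, $\|x^{k+1}-x^k\|_\infty\le2\eta$.*

*Proof.* Suppose that both inequalities fail for some $n$. Take $\xi=\pm\eta^3/2$, with the sign of $R_n-1$, in Proposition 3.1(iii). By (2.1), $\delta_{k,n}\ge\eta^4/2-\eta^4/4$, a contradiction.

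If $R_n\ge1$, the same proposition gives

$$|x_n^+-x_n|^2\le u_n^2(R_n-1)^2\le2\delta_k\le\eta^2.$$

If $R_n<1$, then $|x_n^+-x_n|\le\min\{x_n,u_n(1-R_n)\}$. Either $x_n<\eta$, or $1-R_n<\eta$ and $u_n\le a_n/R_n\le2$. In both cases the step is at most $2\eta$. ∎

### 5.2 Counts with separated scales

Let $L_0=\lceil2^{N+3}MN/\epsilon\rceil\ge16$.

**Proposition 5.1 (Complexity under separation).** *Let $L\ge L_0$ be an integer and let $K=L^{2^{N+7}}$. Suppose that every row is either heavy, meaning $y_m\ge4NL^{-1/N}$, or light, meaning $y_m\le L^{-4K}$. Then $\Delta_K\le\epsilon$.*

*Proof.* Assume that $\Delta_K>\epsilon$, so that $\Delta_k>\epsilon$ for every $k\le K$. Let $\tilde R_n$ and $\tilde B_n$ denote the parts of $R_n$ and $B_n$ that come from heavy rows.

*Step 1: heavy and light rows.* A heavy row has $y_m\ge1/L$ and, by Lemma 5.1, $\lambda_m(x^k)\ge1/L$. For such a row and any two iterates $x,x'$,

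$$\frac{\lambda_m(x)}{\lambda_m(x')}\le1+NL\|x-x'\|_\infty\le L^2.\tag{5.1}$$

Along the iterates, we therefore have $\tilde R_n\le L$, and both $\tilde R_n$ and $\tilde B_n$ vary by a factor of at most $L^2$.

Each row contributes at most $y_m$ to $a_n$, so

$$u_n(R_n-\tilde R_n)+(B_n-\tilde B_n)\le ML^{-4K}\le L^{-3K}.\tag{5.2}$$

Let $x$ be an iterate and let $x'\in[0,1]^N$. Lemma 5.1 gives

$$\frac{\lambda_m(x')}{\lambda_m(x)}\le1+N\Big(\frac{4N}{y_m}\Big)^N\le\Big(\frac{4N}{y_m}\Big)^{N+1}.$$

Using $\ln s\le\sqrt s$, we get $y_m\ln(\lambda_m(x')/\lambda_m(x))\le2(N+1)\sqrt{Ny_m}$. The sum of these terms over the light rows is at most $L^{-K}$. By convexity of the rest of $F$,

$$F(x)-F(x')\le\langle\mathbf 1-\tilde R(x),x-x'\rangle+L^{-K}.\tag{5.3}$$

*Step 2: patterns.* Let $\eta\in\{L^{-9},L^{-39}\}$. The *pattern* of an $\eta$-calm index $k$ is the set $\{n:x_n^k<\eta\}$. Outside the pattern, Lemma 5.2 and (5.2) give $|1-\tilde R_n|\le2\eta$.

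Let $x,x'$ be the iterates at two $\eta$-calm indices with the same pattern. Then $|\langle\mathbf 1-\tilde R(x),x-x'\rangle|\le NL\eta$, and the same holds with $x$ and $x'$ exchanged. Define the pseudometric

$$\operatorname{osc}(x,x')=\max_{m\text{ heavy}}|\ln\lambda_m(x)-\ln\lambda_m(x')|.$$

By (2.1),

$$\frac{\operatorname{osc}(x,x')^2}L\le\sum_{m\text{ heavy}}y_m\frac{(\lambda_m(x)-\lambda_m(x'))^2}{\lambda_m(x)\lambda_m(x')}=\langle\tilde R(x')-\tilde R(x),x-x'\rangle\le2NL\eta.$$

Together with (5.3), this yields

$$F(x)-F(x')\le L^2\eta,\qquad\operatorname{osc}(x,x')^2\le L^3\eta.\tag{5.4}$$

*Step 3: calm intervals are short.* Let $k\le k'\le K$, and suppose that all indices in $[k,k']$ are $L^{-9}$-calm. We claim that

$$k'+2\le L^6(k+1).\tag{5.5}$$

Fix $j\in[k,k']$. Starting from $k$, jump to the last index not exceeding $j$ that has the same pattern, advance by one index, and repeat until $j$ is reached. No pattern is used twice, so there are at most $2^{N+1}$ moves. By (5.4), (5.1) and Lemma 5.2, each move has $\operatorname{osc}\le L^{-3}$. Hence $\operatorname{osc}(x^k,x^j)\le L^{-2}$.

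Applying (5.3) with $x'=x^*$, and using $\sum_nx_n^*\le1$, we get

$$\frac{16}L\le\epsilon<\Delta_k\le L^{-7}+\max_n\,[\tilde R_n(x^k)-1]_+.$$

We may thus fix $n$ with $\tilde R_n(x^k)\ge1+4/L$. The bound on $\operatorname{osc}$ gives $R_n(x^j)\ge1+1/L$ for $j\in[k,k']$.

At every index $j$, (5.1) gives $R_n(x^j)\ge L^{-2}$. Therefore $u_n^j\ge L^{-2j}/N\ge L^{-3K}$ for $j\le K$. With $\bar B=\tilde B_n(x^k)\le1$, (5.1) and (5.2) imply

$$\bar B/L^2\le B_n(x^j)\le L^2\bar B+u_n^j\qquad(j\le K).$$

Consider the potential

$$\Theta_j=\ln u_n^j-\bar B/u_n^j,$$

which is an increasing function of $u_n^j$. We have $\Theta_0\ge-2N$. We also have $\Theta_{k'}\le0$, since $u_n\le u_nR_n\le1$ at that index. By Proposition 3.1(i)–(ii), any iteration lowers $\Theta$ by at most $2\ln L+\bar B/a_n\le2L^2$.

For $j\in[k,k')$, Proposition 3.1(i) gives $u_n^+\ge(1+s)u_n$, where $s=u_n/(L^3(u_n+\bar B))\le1$. Hence

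$$\Theta_{j+1}-\Theta_j\ge\frac s{1+s}\Big(1+\frac{\bar B}{u_n}\Big)\ge\frac1{2L^3}.$$

Thus $k'-k\le2L^3(2N+2L^2k)$, which implies (5.5).

*Step 4: covering.* Take $\eta=L^{-39}$. For each pattern that occurs, let $k$ and $k'$ be the first and last $\eta$-calm indices in $[0,K]$ with that pattern. By (5.4),

$$F(x^k)-F(x^{k'})\le L^{-37}<L^{-36}/4.$$

Every index in $[k,k']$ is therefore $L^{-9}$-calm, and (5.5) applies.

There are at most $2^N$ such intervals, and they cover all $\eta$-calm indices in $[0,K]$. By Proposition 3.1(iv), the other indices number at most $4L^{156}(1+\ln N)\le L^{157}$. Since $\ln\frac{j+2}{j+1}$ decreases with $j$,

$$\ln(K+2)=\sum_{j=0}^K\ln\frac{j+2}{j+1}\le6\cdot2^N\ln L+\ln(L^{157}+1)<2^{N+7}\ln L.$$

This contradicts the definition of $K$. ∎

### 5.3 Main complexity result

**Theorem 5.1 (Tower-type complexity).** *Let $j\in\{1,5\}$. For all $M,N\ge1$ and $\epsilon\in(0,1]$,*

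$$\mathcal K_j(M,N,\epsilon)\le\mathrm{Tow}_{M+2}(18MN/\epsilon).$$

*If $M\ge7$, $N\ge\max\{N_0,M^{10}\}$ and $\epsilon\le(10M)^{-3}$, then*

$$\mathcal K_j(M,N,\epsilon)\ge\mathrm{Tow}_{\lfloor(M-4)/3\rfloor}(N^{1/3}).$$

*Proof.* The lower bound is Theorem 4.1(i) with $J=\lfloor(M-4)/3\rfloor$.

For the upper bound, define $K_i=L_i^{2^{N+7}}$ and $L_{i+1}=(4NL_i^{4K_i})^N$. The $M+1$ open intervals

$$\big(L_i^{-4K_i},\ 4NL_i^{-1/N}\big),\qquad0\le i\le M,$$

are pairwise disjoint. One of them contains no count $y_m$, and Proposition 5.1 applies to the corresponding $L_i$. Hence $\Delta_{K_M}\le\epsilon$.

It remains to bound $K_M$. We have

$$\log_2K_{i+1}=2^{N+7}N\big(\log_2(4N)+4K_i\log_2L_i\big)\le80L_i^2K_i\le K_i^2.$$

Thus $K_{i+1}^3\le2^{K_i^3}$, and $K_M\le\mathrm{Tow}_M(K_0^3)$. Finally,

$$\log_2(K_0^3)\le48L_0\log_2L_0\le L_0^3\le2^{18MN/\epsilon}.\qquad∎$$

**Remark 5.1 (Extreme data are necessary).** Return to the original units. Nonzero counts are at least one, so every retained row is heavy for $L=\max\{L_0,(4NY)^N\}$. Proposition 5.1 then bounds the number of iterations by $L^{2^{N+7}}$. A tall tower thus requires a very large total count.

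For Maj-1, slow convergence also requires a small ratio $\rho/Y$. Indeed, $D_{h_z}(x,z)\le Y\|x-z\|^2/(2\rho^2)$ on the orthant. Testing the majorant at $x^k+s(x^*-x^k)$ gives

$$\Delta_{k+1}\le(1-s)\Delta_k+\frac{s^2NY^3}{2\rho^2}\qquad(0\le s\le1).$$

The usual choice $s=2/(k+2)$ yields $\Delta_k/Y\le2N(Y/\rho)^2/(k+2)$ for $k\ge1$.

## 6 Application to the penalized reconstruction model

The scheme of [1, Section 6] adds a smooth penalty $\mathcal R$, made of a Geman–McClure term and a quadratic term. This penalty is majorized with a curvature $M_{\mathcal R}$ larger than the Lipschitz constant of $\nabla\mathcal R$. The iterates are constrained to $[\epsilon_0,+\infty)^N$, with $\epsilon_0=0$ for Maj-1 and $\epsilon_0>0$ for Maj-5. It is in this setting that [1] verifies the assumptions of its convergence theorem.

**Corollary 6.1 (Small penalties).** *Take either instance of Theorem 4.1, and fix $\mathcal R$, $M_{\mathcal R}$ and $\epsilon_0$ as above. For every small enough $\nu>0$, the penalized scheme with parameters $(\nu\mathcal R,\nu M_{\mathcal R},\nu\epsilon_0)$, started at $x^0$, has an objective gap larger than $(30J)^{-3}Y$ for every $k\le T$.*

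*Proof.* Put

$$e_n=1+B_n/u_n+\nu[\nabla\mathcal R(x)]_n-\nu M_{\mathcal R}u_n.$$

Minimizing the penalized majorant gives

$$x_n^+=\max\Big\{\nu\epsilon_0,\ \frac{2a_n}{e_n+\sqrt{e_n^2+4\nu M_{\mathcal R}a_n}}-\mu\Big\}.$$

This expression is jointly continuous in $(x,\nu)$ at $\nu=0$, where it reduces to Proposition 3.1(i). The iterates up to time $T$ therefore converge to the unpenalized ones as $\nu\to0$. It remains to compare their objective values with the value at the feasible point $x^*+\nu\epsilon_0\mathbf 1$, and to use the strict inequality in Theorem 4.1. ∎

## 7 Conclusion

On convex Poisson problems, Maj-1 lies between two majorants of polynomial complexity, yet its own worst-case complexity is a tower of exponentials. In the regime of Theorem 5.1, the lower and upper bounds both have height proportional to the number of measurements. The convergence theorem of [1] therefore admits no elementary complexity bound in $(M,N,1/\epsilon)$ that covers all its majorants, and the tightness order does not transfer complexity bounds in either direction.

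Our instances are underdetermined and do not come from a scanner geometry, so they do not conflict with the experiments of [1]. They give a worst-case reason to prefer Maj-4, which those experiments also favor. The exact constant in the height of the tower, between $1/3$ and $1$, remains open.

## Appendix A Proof of Proposition 3.2

**Maj-4 and Maj-6.** We follow the argument of Csiszár and Tusnády [4]; see [16] for the case without background. Write $u=x+\mu\mathbf 1$ and $c_n=u_nR_n(x)$, and use stars for values at $x^*$. The update is $u_n^+=\max\{\mu,c_n\}$. With $0\ln0=0$, let

$$V(x)=\sum_nc_n^*\ln\frac{u_n^*}{u_n}+\sum_my_m\ln\frac{\lambda_m(x)}{\lambda_m(x^*)}.$$

Consider the array with entries $y_mH_{m,n}u_n/\lambda_m(x)$, completed by a column with entries $y_m(b_m-\mu/\zeta_m)/\lambda_m(x)$. It has total mass $Y$, and $V(x)$ is the Kullback–Leibler divergence between its values at $x^*$ and at $x$. Applying the log-sum inequality to each column, and dropping the nonnegative term of the extra column, gives

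$$V(x)\ge\sum_n\Big(c_n^*\ln\frac{c_n^*}{c_n}-c_n^*+c_n\Big)\ge\sum_n\Big(c_n^*\ln\frac{u_n^*}{u_n^+}+\frac{c_n}{u_n^+}(u_n^+-u_n^*)\Big).$$

The second step uses $c^*\ln(c^*/c)-c^*\ge c^*\ln s-cs$ with $s=u_n^*/u_n^+$.

Either $u_n^+=c_n$, or $c_n<u_n^+=\mu\le u_n^*$. In both cases, $(c_n/u_n^+)(u_n^+-u_n^*)\ge u_n^+-u_n^*$. Hence $V(x^k)\ge V(x^{k+1})+\Delta_{k+1}$. Since $V\ge0$ and $\Delta_k$ is nonincreasing,

$$k\Delta_k\le V(x^0)\le Y\ln N+\langle R(x^*),x^0-x^*\rangle\le Y(1+\ln N).$$

**Maj-2.** For a convex objective majorized through a constant generator $h$, the BPG iterates satisfy $F(x^k)-F(x)\le D_h(x,x^0)/k$ for every feasible $x$ [2, Theorem 1], [9, Theorem 3.1].

Take $x=(1-s)x^*+sx^0$ with $s=\epsilon/6$. The ratios $(x_n+\rho)/(x_n^0+\rho)$ are at least $s$, and their sum is at most $N$. Since the weights are at most $Y$, we get $D_h(x,x^0)\le YN\ln(1/s)$. Moreover,

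$$F(x)-F(x^*)\le sY-Y\ln(1-s)\le\epsilon Y/2.$$

Thus $\Delta_k\le\epsilon Y$ as soon as $k\ge2N\epsilon^{-1}\ln(6/\epsilon)$. ∎
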